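# Misspecified Black-Box Variational Inference: Can Sticking the Landing Hurt?

Claude

*Autonomous unpublished manuscript*

## Abstract

We classify the sparse Cholesky Gaussian families for which the sticking-the-landing (STL) gradient estimator is guaranteed to improve on the closed-form entropy (CFE) estimator at the optimum. If the sparsity pattern has no fill-in, every coordinate of STL has variance at most that of CFE, for every smooth log-concave posterior and any amount of misspecification. This covers the mean-field, banded, block-diagonal, and full-rank families, and it extends to low-rank plus diagonal covariances. For every other Cholesky pattern, STL is worse by an unbounded factor on some Gaussian posteriors. For some patterns, this factor is exponential in the dimension at any fixed condition number above one. The results follow from an exact formula for the difference of the two variances, and they determine which estimator reaches the better objective value under stochastic gradient descent with a small fixed stepsize.

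## 1 INTRODUCTION

Black-box variational inference (BBVI; Ranganath et al., 2014; Titsias and Lázaro-Gredilla, 2014) fits an approximate posterior by stochastic gradient descent (SGD). With a small fixed stepsize, its final accuracy is set by the gradient variance at the optimum. The sticking-the-landing estimator (STL; Roeder et al., 2017) makes this variance zero when the variational family contains the posterior. This is the basis of the linear convergence analyses of Kim et al. (2024) and Domke et al. (2023).

The family rarely contains the posterior, and experiments comparing STL with the closed-form entropy (CFE) estimator have gone both ways (Geffner and Domke, 2020; Agrawal et al., 2020). Kim et al. (2024) bound the residual variance of STL by a Fisher–Hyvärinen divergence, and that of CFE by the spread of the approximation. The two bounds cannot be ordered. They also show that the divergence grows when a mean-field family is fitted to a strongly correlated Gaussian, and propose this as a case where STL loses. To our knowledge, the only general direct comparison concerns the location gradient of the full-rank family (Luu et al., 2025; Lai and Chen, 2026). It leaves out the scale gradient, which has $d(d+1)/2$ coordinates.

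We ask a question about the family instead of the posterior: *for which variational families can misspecification never make STL worse than CFE?* The answer is a condition from sparse linear algebra. The guarantee holds exactly when the sparsity pattern of the Cholesky factor has no fill-in.

**Contributions.** Appendix A indexes the results, and Appendix B compares them with earlier work.

- **We compute the variance gap exactly.** Theorem 1 covers every coordinate and every sparsity pattern.
- **We classify the patterns on which STL is safe.** By Theorem 2, they are the fill-free ones. In particular, correlation never makes STL lose at a mean-field optimum of a log-concave posterior.
- **We show that the saving survives misspecification.** On long rows of the scale matrix, STL removes asymptotically at least as much variance as under perfect specification (Theorem 3).
- **We show that the loss can be exponential.** This happens at every condition number above one (Theorem 4).
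- **We derive the consequence for SGD and treat other base distributions** (Corollary 2 and Theorem 5).

## 2 PRELIMINARIES

**Notation.** We write $\mathbb V$ for variance, $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{\rm F}$ for the Frobenius norm, and $e_i$ for the standard basis vectors. The *total variance* of a random vector is the sum of the variances of its coordinates.

### 2.1 Variational Inference

Let $\pi\propto e^{-V}$ be a probability density on $\mathbb R^d$. BBVI minimizes $\mathrm D_{\rm KL}(q_\lambda,\pi)$ over the parameter $\lambda$.

**Assumption 1 (Log-Smoothness).** $V$ is $C^2$ and $\nabla^2V$ is bounded.

**Assumption 2 (Log-Concavity).** $V$ is convex.

We call $\pi$ *admissible* if both hold. The bound on $\nabla^2V$ never enters our variance comparisons.

### 2.2 Variational Family

Except in Theorem 5, $q_\lambda$ is the law of
$$z=m+Cu,\qquad u\sim\mathcal N(0,I_r),\qquad \lambda=(m,C),$$
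where $C\in\mathbb R^{d\times r}$ has rank $d$ and vanishes outside a fixed set $\mathcal S$ of free entries, the *pattern*. Up to a constant, the objective is
$$F(\lambda)=\mathbb E\,V(z)-\tfrac12\log\det(CC^\top).$$
We use the precision of $q_\lambda$ and the average Hessian,
$$P=(CC^\top)^{-1},\qquad H=\mathbb E\,\nabla^2V(z).$$
By Gaussian integration by parts, $\lambda$ is stationary if and only if
$$\mathbb E\,\nabla V(z)=0\quad\text{and}\quad (HC)_{ij}=(PC)_{ij}\ \text{ for all }(i,j)\in\mathcal S.\tag{1}$$

### 2.3 Scale Parameterization

A *Cholesky pattern* has $r=d$, is lower triangular, and contains the diagonal, on which we require $C_{ii}>0$. For admissible $\pi$, the objective is then convex (Challis and Barber, 2013; Domke, 2020), so its stationary points are its optima.

**Definition 1 (Fill-Free Pattern).** A Cholesky pattern is *fill-free* if, for all $k<j<i$,
$$(j,k)\in\mathcal S\ \text{ and }\ (i,k)\in\mathcal S\quad\Longrightarrow\quad(i,j)\in\mathcal S.$$

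Equivalently, the graph of $\mathcal S$ is chordal and $1,\dots,d$ is a perfect elimination ordering (Rose, 1970). Diagonal, banded, block-diagonal, and full triangular patterns are fill-free.

### 2.4 Gradient Estimators

Fix a row $i$ and let $f=C^\top Pe_i$. Then
$$Cf=e_i,\qquad \|f\|^2=P_{ii},\qquad f_j=(PC)_{ij},\qquad -\partial_i\log q_\lambda(z)=\langle f,u\rangle .$$

**Definition 2 (CFE and STL Estimators).** The coordinates of the two estimators of $\nabla F$ are
$$
\begin{aligned}
g^{\rm CFE}_{m_i}&=\partial_iV(z), & g^{\rm CFE}_{C_{ij}}&=\partial_iV(z)\,u_j-f_j,\\
g^{\rm STL}_{m_i}&=\partial_iV(z)-\langle f,u\rangle, & g^{\rm STL}_{C_{ij}}&=\big(\partial_iV(z)-\langle f,u\rangle\big)u_j .
\end{aligned}
$$

Both are unbiased. The *gap* in a coordinate $k$ of $\lambda$ is
$$\Delta_k=\mathbb V g^{\rm CFE}_k-\mathbb V g^{\rm STL}_k .$$

**Definition 3 (Safe Family).** A family is *safe* if $\Delta_k\ge0$ for every admissible posterior, every stationary point, and every coordinate $k$.

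## 3 MAIN RESULTS

### 3.1 An Exact Formula for the Variance Gap

A direct computation gives $\Delta_{C_{ij}}=2\,\mathbb E[u_j^2\,\partial_{ii}V(z)]-P_{ii}$ below the diagonal of a Cholesky factor. Its sign is unclear, since the curvature $\partial_{ii}V$ might concentrate where $u_j$ is small. The key step is a symmetry that exchanges the directions of the quadratic weight with those of the Hessian (Lemma 1). It lets us complete a square.

**Theorem 1 (Variance Gap).** *Under Assumption 1, at any stationary point and for any $(i,j)\in\mathcal S$,*
$$\Delta_{m_i}=P_{ii}+2(H_{ii}-P_{ii}),$$
$$\Delta_{C_{ij}}=\tfrac12\,\mathbb E\big[w^\top\nabla^2V(z)\,w\big]+\tfrac32(H_{ii}-P_{ii})+\tfrac12(1-\omega_j)P_{ii}.$$
*Here $w=u_je_i+\langle f,u\rangle Ce_j$ and $\omega_j=(C^\top PC)_{jj}\in[0,1]$. If $C$ is square, then $\omega_j=1$.*

*Proof.* See §C.2.

For a log-concave posterior, only the terms containing $H_{ii}-P_{ii}$ can be negative.

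### 3.2 Classification of Safe Families

**Theorem 2 (Dichotomy).** *A Cholesky pattern $\mathcal S$ is safe if and only if it is fill-free. More precisely:*

**(i)** *If $\mathcal S$ is fill-free and $\pi$ is admissible, then every optimum satisfies $H_{ii}=P_{ii}$ for all $i$, and*
$$\Delta_{m_i}=P_{ii}>0,\qquad \Delta_{C_{ij}}=\tfrac12\,\mathbb E\big[w^\top\nabla^2V(z)\,w\big]\ge0 .$$

**(ii)** *If $\mathcal S$ is not fill-free, then for every $\kappa\ge64$ there is a Gaussian posterior with condition number at most $\kappa$ for which the following holds at the optimum. Every coordinate of $g^{\rm CFE}$ has variance at most $4$, and some coordinate of $g^{\rm STL}$ has variance at least $\kappa/16$.*

*Proof.* See §C.3.

Letting $\kappa\to\infty$ in (ii) shows that the classification is unchanged if we only compare total variances, even up to a factor depending on $\mathcal S$.

**Corollary 1 (Low-Rank Plus Diagonal).** *The family with $C=[\,D\ \ B\,]$, where $D$ is a positive diagonal matrix and $B$ has any pattern (Ong et al., 2018), is safe.*

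*Proof.* See §C.3.

**Remark 1 (Mean-Field Families).** Summing the location gaps in (i) gives
$$\mathbb E\|\nabla\log\pi(z)-\nabla\log q_{\lambda^*}(z)\|^2=\mathbb E\|\nabla V(z)\|^2-\operatorname{tr}P .$$
The left side is the Fisher–Hyvärinen divergence. Correlation can make it large, as Kim et al. (2024) observe. The location variance of CFE, which is the first term on the right, is then larger still.

**Remark 2 (Structured Families).** The chevron pattern of Challis and Barber (2013) and the bordered block-diagonal pattern of Ko et al. (2024) have dense leading columns followed by a sparse block, so they are unsafe. For the latter, harm requires a posterior that violates the assumed conditional independence. Otherwise the full-rank optimum lies in the family, and (i) applies to it.

**Remark 3 (Common Implementations).** Passing entries of $C$ through an exponential or softplus map multiplies both estimators by the same deterministic factors, so the signs of the gaps are unchanged. Independent, unbiased, finite-variance data subsampling leaves the gaps themselves unchanged, because $g^{\rm CFE}-g^{\rm STL}$ depends only on $u$.

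### 3.3 The Size of the Gap

#### 3.3.1 Fill-Free Patterns

A single scale gap can be arbitrarily close to zero (Remark 5). Convexity prevents this from happening throughout a long row.

**Theorem 3 (Variance Saved).** *Let $\mathcal S$ be fill-free and $\pi$ admissible. If row $i$ has $n\ge1$ free off-diagonal entries, then at any optimum,*
$$\sum_{j<i:\,(i,j)\in\mathcal S}\Delta_{C_{ij}}\ \ge\ \Big(n-4\sqrt{n\log(n+2)}\Big)P_{ii}.$$

*Proof.* See §C.4.

If $\pi=q_{\lambda^*}$, this sum equals $nP_{ii}$, which is then the entire variance of CFE in these coordinates. Misspecification can therefore erase only a vanishing fraction of the saving, uniformly over all admissible posteriors.

#### 3.3.2 Patterns with Fill-In

Theorem 2(ii) uses ill-conditioned posteriors. In high dimension, this is unnecessary.

**Theorem 4 (Exponential Loss).** *For every $\kappa>1$ there is an integer $n$ with the following property. In every dimension $d=nN$ with $N\ge3$, there are a Gaussian posterior with condition number at most $\kappa$ and a Cholesky pattern with bandwidth less than $2n$ such that, at the optimum,*
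$$\max_k\mathbb V g^{\rm CFE}_k\le4\qquad\text{and}\qquad\sum_k\mathbb V g^{\rm STL}_k\ge4^{\,d/n-1}.$$

*Proof.* See §C.5.

Enlarging this pattern to the whole band makes it safe, and so does shrinking it to the diagonal. One can also keep the pattern and damp the control variate.

**Proposition 1 (Damped STL).** *Take any Cholesky pattern, any admissible $\pi$, and any optimum. Let $\theta_i=\min(1,H_{ii}/P_{ii})^2$. In each coordinate $m_i$ or $C_{ij}$, the estimator $(1-\theta_i)g^{\rm CFE}+\theta_i\,g^{\rm STL}$ has variance at most that of $g^{\rm CFE}$.*

*Proof.* See §C.2.

This estimator equals STL if the pattern is fill-free or if $q_{\lambda^*}=\pi$. In practice $H_{ii}$ must be estimated, which we do not analyze.

### 3.4 Consequences for Stochastic Gradient Descent

Take a Cholesky pattern, and let $\pi$ be admissible with $V$ being $\mu$-strongly convex. Let $K$ be a compact convex set of parameters whose interior contains the optimum $\lambda^*$. Consider
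$$\lambda_{t+1}=\operatorname{proj}_K\big(\lambda_t-\gamma\,g(\lambda_t)\big),\qquad\lambda_0\in K,$$
with a fresh sample at each step. The following expansion is of a standard type (Pflug, 1986; Dieuleveut et al., 2020). We prove it to cover the projection and our smoothness assumption.

**Proposition 2 (Error Floor).** *For either estimator, all sufficiently small $\gamma$, and all $t\ge c\gamma^{-1}\log\gamma^{-1}$,*
$$\mathbb E F(\lambda_t)-F(\lambda^*)=\frac\gamma4\sum_k\mathbb V g_k(\lambda^*)+O(\gamma^{3/2}).$$
*The constants depend only on $\pi$, $\mathcal S$, and $K$.*

*Proof.* See §C.6.

Subtracting the two expansions and using $P_{ii}=H_{ii}\ge\mu$ in Theorems 2 and 3 gives the following.

**Corollary 2 (STL Reaches a Better Objective).** *If $\mathcal S$ is fill-free, then for such $\gamma$ and $t$,*
$$\mathbb E F(\lambda_t^{\rm CFE})-\mathbb E F(\lambda_t^{\rm STL})=\frac\gamma4\sum_k\Delta_k+O(\gamma^{3/2}),\qquad \sum_k\Delta_k\ge\mu d .$$
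*For the full-rank family, $\sum_k\Delta_k\ge(\tfrac12-o(1))\mu d^2$ as $d\to\infty$.*

In the setting of Theorem 4, the leading term of the error floor is instead exponentially larger for STL.

### 3.5 Which assumptions are needed?

We first vary the base distribution. Let the $u_i$ be i.i.d. with a positive, symmetric $C^1$ density $\varphi$ of unit variance and finite fourth moment. For $x\sim\varphi$ and $\psi=-\varphi'/\varphi$, assume that the Fisher informations
$$\mathcal I_{\rm loc}=\mathbb E\,\psi(x)^2,\qquad \mathcal I_{\rm sc}=\mathbb E\,(x\psi(x)-1)^2$$
are finite. Let $\tau(x)=\varphi(x)^{-1}\int_x^\infty t\varphi(t)\,dt$ be the Stein kernel. For diagonal $C$, the estimators are those of Definition 2 with $\psi(u_i)/C_{ii}$ in place of $\langle f,u\rangle$.

**Theorem 5 (Base Distributions).** *The mean-field family with base $\varphi$ is safe if and only if*
$$\mathcal I_{\rm loc}\,\sup_x\tau(x)\le2\qquad\text{and}\qquad\mathcal I_{\rm sc}\le2 .$$

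*Proof.* See §C.7.

**Remark 4 (Heavier Tails).** Student-$t$ and logistic bases have unbounded Stein kernels. They are unsafe already for $d=1$.

**Remark 5 (Tightness).** The Gaussian has $\tau=\mathcal I_{\rm loc}=1$ and $\mathcal I_{\rm sc}=2$, so it lies on the boundary of the second condition. The proof gives admissible posteriors with $C=I$ whose scale gaps tend to zero.

**Remark 6 (Log-Concavity).** Take the Cauchy posterior $V(z)=\log(1+z^2)$ with the Gaussian family, and let $W(u)=V(Cu)$. The stationary point with $m=0$ has $\mathbb E\,uW'=1$. Since $u^3W'=2u^2-C^{-2}uW'$,
$$\mathbb E\,u^2W''=\mathbb E\,(u^3-2u)W'=-C^{-2}.$$
Theorem 1 gives $\Delta_C=-2C^{-4}<0$. Assumption 2 therefore cannot be dropped.

**Remark 7 (Coordinates Versus Directions).** For the location block, the difference of the two covariance matrices is $2H-P$. At a mean-field optimum this is $2H-\operatorname{diag}(H)$, which can be indefinite. Theorem 2 thus does not order the covariance matrices, and we make no claim about averaged iterates.

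**Remark 8 (Away from the Optimum).** Let $\pi=\mathcal N(0,I)$ with $d\ge2$, let $m=0$, and let $C$ be lower bidiagonal with diagonal entries $1$ and subdiagonal entries $-2$. Then $\|\lambda-\lambda^*\|^2=4(d-1)$, but the location variance of STL is $\|C-C^{-\top}\|_{\rm F}^2\ge4^{d-1}$. Safety therefore does not extend to all parameters. This point also lies in the triangular domain of Kim et al. (2024), where their Theorem 1 would give a bound of $O(d^2)$. That bound needs control of the singular values of $C$, which a floor on the diagonal does not provide. None of our proofs use it.

## 4 DISCUSSIONS

**Choosing an Estimator.** For a log-concave posterior and a fill-free Gaussian family, STL is the better choice for the last iterate of small-stepsize SGD, however poor the fit. For other patterns, Theorem 1 gives a diagnostic. STL does no harm in row $i$ if $P_{ii}\le H_{ii}$, and it harms the location gradient if $P_{ii}>2H_{ii}$.

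**Conclusions.** Among Gaussian Cholesky families, whether log-concave misspecification can turn STL against us is decided by the sparsity pattern alone. The classification concerns the optimum, and Remark 8 shows that the transient phase needs a separate analysis. Classifying the safe base distributions for non-diagonal scales remains open.

## A OVERVIEW OF THEOREMS

| Description | Result | Proof |
|---|---|---|
| Exact variance gap | Theorem 1 | §C.2 |
| Damping for arbitrary Cholesky patterns | Proposition 1 | §C.2 |
| Safe patterns | Theorem 2, Corollary 1 | §C.3 |
| Variance saved per row | Theorem 3 | §C.4 |
| Exponential loss | Theorem 4 | §C.5 |
| Error floor of SGD | Proposition 2 | §C.6 |
| Safe base distributions | Theorem 5 | §C.7 |

## B RELATED WORKS

**Bounds on Individual Estimators.** Domke (2019) obtained tight worst-case bounds for the reparameterization gradient of the energy. Kim et al. (2024) and Domke et al. (2023) study STL under misspecification, and Park et al. (2026) bound its residual noise by the Lipschitz constant of $\nabla^2V$. These bounds favor STL when the posterior is nearly Gaussian. They do not determine the sign of the gap in general.

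**Direct Comparisons.** The closest work is that of Luu et al. (2025). Their Lemma 1 gives the total location gap $2\operatorname{tr}H-\operatorname{tr}P$, and they deduce that it is positive near the full-rank optimum. They also propose the control variate weight $\operatorname{tr}H/\operatorname{tr}P$. Lai and Chen (2026) give an affine-invariant version of the identity. Our location formula is the coordinatewise form of it, and Proposition 1 adapts the weighting idea. Both papers estimate the covariance gradient with Hessians, where the control variate has no effect. They therefore do not treat the first-order scale gradient, nor sparse families.

**Sparse Factorizations.** For fixed $H$, the equations (1) are those of the KL-optimal sparse inverse Cholesky factor (Schäfer et al., 2021). The agreement of $P$ and $H$ on a fill-free pattern is a form of the classical theory of chordal matrix completion (Grone et al., 1984). We give a short direct proof.

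## C PROOFS

Throughout, $W(u)=V(m+Cu)$ and $A(u)=\nabla^2W(u)=C^\top\nabla^2V(z)C$. Since $Cf=e_i$,
$$\partial_iV(z)=\partial_fW(u),\qquad \partial_{ii}V(z)=f^\top A(u)f .$$
We use Gaussian integration by parts, $\mathbb E[\langle a,u\rangle h(u)]=\mathbb E\,\partial_ah(u)$, only for $C^1$ functions $h$ that grow polynomially along with their gradients.

### C.1 Auxiliary Lemmas

**Lemma 1 (Exchange Symmetry).** *Under Assumption 1, the form*
$$T(a,b,c,e)=\mathbb E\Big[\big(\langle a,u\rangle\langle b,u\rangle-\langle a,b\rangle\big)\,c^\top A(u)\,e\Big]$$
*is symmetric in its four arguments.*

*Proof.* Let $\phi$ be the standard Gaussian density. Since $W$ grows at most quadratically, the function
$$\Phi(x)=\mathbb E\,W(x+u)=\int W(y)\,\phi(y-x)\,dy$$
is $C^\infty$. Differentiating the first expression twice gives $\partial_c\partial_e\Phi(x)=\int c^\top A(y)e\;\phi(y-x)\,dy$. Differentiating the kernel twice more at $x=0$ gives $\partial_a\partial_b\partial_c\partial_e\Phi(0)=T(a,b,c,e)$. ∎

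**Lemma 2 (Gaussian Posteriors).** *Let $V(z)=\frac12z^\top Hz$ with $H\succ0$, and let $C$ be supported on a Cholesky pattern $\mathcal S$. Suppose that*

- *(a) $(HC)_{jj}=1/C_{jj}$ for all $j$, and $(HC)_{ij}=0$ for all $(i,j)\in\mathcal S$ with $i\neq j$;*
- *(b) $C_{jj}\ge1$ for all $j$, and each row of $HC$ has squared norm at most $3$.*

*Then $(0,C)$ is the unique optimum. There, each coordinate of $g^{\rm CFE}$ has variance at most $4$, and the location part of $g^{\rm STL}$ is $(HC-C^{-\top})u$.*

*Proof.* The matrix $PC=C^{-\top}$ is upper triangular with diagonal entries $1/C_{jj}$, so (a) gives (1). The optimum is unique because $F$ is strongly convex. The STL formula follows from $\nabla V(z)=HCu$.

Let $h$ be row $i$ of $HC$. Then $\mathbb Vg^{\rm CFE}_{m_i}=\|h\|^2\le3$. Also $\mathbb Vg^{\rm CFE}_{C_{ij}}=\|h\|^2+h_j^2\le4$, since $|h_j|\le1$ for $(i,j)\in\mathcal S$. ∎

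### C.2 The Variance Gap

**Proof of Theorem 1.** In a given coordinate, let $s=g^{\rm CFE}-g^{\rm STL}$. It has mean zero, and
$$\Delta=2\operatorname{Cov}(g^{\rm CFE},s)-\mathbb Vs .$$

*Location.* Here $s=\langle f,u\rangle$. Hence $\mathbb Vs=P_{ii}$, and the covariance is $\mathbb E\,f^\top Af=H_{ii}$. This gives the first formula.

*Stationarity.* Let $M=\mathbb EA=C^\top HC$. By (1),
$$f^\top Me_j=(HC)_{ij}=f_j,\qquad M_{jj}=\sum_kC_{kj}(HC)_{kj}=\sum_kC_{kj}(PC)_{kj}=\omega_j .\tag{2}$$
The second chain uses that $C_{kj}=0$ outside $\mathcal S$. The matrix $C^\top PC$ is an orthogonal projection, equal to $I$ when $C$ is square. This gives the claims about $\omega_j$.

*Scale.* Now $s=\langle f,u\rangle u_j-f_j$, and integration by parts gives $\mathbb E[hs]=\mathbb E[u_j\,\partial_fh]$. Apply this to $h=s$ and to $h=u_j\partial_fW$. With $T=T(e_j,e_j,f,f)$, we obtain
$$\mathbb Vs=P_{ii}+f_j^2,\qquad \operatorname{Cov}(g^{\rm CFE},s)=\mathbb E[u_j^2f^\top Af]+f_j\,f^\top Me_j=T+H_{ii}+f_j^2 .\tag{3}$$
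Therefore
$$\Delta_{C_{ij}}=2\,\mathbb E[u_j^2f^\top Af]+f_j^2-P_{ii}=2T+2H_{ii}+f_j^2-P_{ii}.\tag{4}$$

*Completing the square.* By Lemma 1 and (2),
$$
\begin{aligned}
\mathbb E\big[u_j^2\,f^\top Af\big]&=T+H_{ii},\\
\mathbb E\big[u_j\langle f,u\rangle\,f^\top Ae_j\big]&=T+f_j^2,\\
\mathbb E\big[\langle f,u\rangle^2A_{jj}\big]&=T+\omega_jP_{ii}.
\end{aligned}
$$
For $t\in\mathbb R$ and $v_t=u_jf+t\langle f,u\rangle e_j$, it follows that
$$\mathbb E\big[v_t^\top Av_t\big]=(1+t)^2T+H_{ii}+2tf_j^2+t^2\omega_jP_{ii}.\tag{5}$$
Subtract half of (5) at $t=1$ from (4):
$$\Delta_{C_{ij}}-\tfrac12\mathbb E\big[v_1^\top Av_1\big]=\tfrac32H_{ii}-\big(1+\tfrac12\omega_j\big)P_{ii}.$$
Since $Cv_1=w$, this is the second formula. ∎

**Proof of Proposition 1.** The damped estimator is $g^{\rm CFE}-\theta_is$. It suffices to show that $\operatorname{Cov}(g^{\rm CFE},s)\ge\frac12\theta_i\mathbb Vs$. Let $\rho=H_{ii}/P_{ii}\ge0$. For the location, the covariance equals $\rho\,\mathbb Vs$, and $\rho\ge\theta_i$.

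For the scale, (5) is nonnegative by convexity. Taking $t=\rho$ and $\omega_j=1$ gives
$$T\ge-\frac{\rho}{1+\rho}P_{ii}-\frac{2\rho}{(1+\rho)^2}f_j^2\ge-\frac{\rho}{1+\rho}P_{ii}-\frac12f_j^2 .$$
By (3), the covariance is at least $\frac{\rho^2}{1+\rho}P_{ii}+\frac12f_j^2$. Both coefficients are at least $\theta_i/2$. ∎

### C.3 Classification of Safe Families

**Proof of Theorem 2(i).** Let $E=H-P$, a symmetric matrix. For $(i,j)\in\mathcal S$, equation (1) reads
$$E_{ij}C_{jj}+\sum_{k>j:\,(k,j)\in\mathcal S}E_{ik}C_{kj}=0 .\tag{6}$$
We show by downward induction on $j$ that $E_{ij}=0$ for all $(i,j)\in\mathcal S$. Suppose this holds for all columns after $j$.

First let $i>j$. For each $k$ in the sum, the pair $(\max(i,k),\min(i,k))$ belongs to $\mathcal S$, because $\mathcal S$ is fill-free and contains the diagonal. It lies in a column after $j$, so $E_{ik}=0$. Hence (6) gives $E_{ij}=0$.

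Next let $i=j$. Each term of the sum contains $E_{jk}=E_{kj}$, which we just showed to vanish. Hence $E_{jj}=0$.

Thus $H_{ii}=P_{ii}$ for all $i$. Theorem 1 and $\nabla^2V\succeq0$ finish the proof. ∎

**Proof of Theorem 2(ii).** Choose $k<j<i$ with $(j,k),(i,k)\in\mathcal S$ and $(i,j)\notin\mathcal S$. Let $\delta=4/\sqrt\kappa\le\frac12$. On the coordinates $(k,j,i)$, set
$$H=\begin{pmatrix}3&-\delta&-\delta\\-\delta&1&\delta^2-1\\-\delta&\delta^2-1&1\end{pmatrix},\qquad C=\begin{pmatrix}1&0&0\\\delta^{-1}&1&0\\\delta^{-1}&0&1\end{pmatrix}.$$
Extend both by the identity on the remaining coordinates. Then $C$ is supported on $\mathcal S$.

The vector $(0,1,-1)$ is an eigenvector of the block of $H$, with eigenvalue $2-\delta^2$. On its orthogonal complement, the block has trace $3+\delta^2$ and determinant $\delta^2$. The spectrum of $H$ therefore lies in $[\delta^2/4,\,4]$, and its condition number is at most $16/\delta^2=\kappa$.

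On the three coordinates,
$$HC=\begin{pmatrix}1&-\delta&-\delta\\0&1&\delta^2-1\\0&\delta^2-1&1\end{pmatrix},\qquad C^{-\top}=\begin{pmatrix}1&-\delta^{-1}&-\delta^{-1}\\0&1&0\\0&0&1\end{pmatrix}.$$
The only nonzero entry of $HC$ below the diagonal is at $(i,j)\notin\mathcal S$, and all rows have squared norm at most $3$. Lemma 2 applies, and
$$\mathbb Vg^{\rm STL}_{m_k}=2(\delta^{-1}-\delta)^2\ge\delta^{-2}=\kappa/16 .\qquad∎$$

**Proof of Corollary 1.** For $i\le d$, column $i$ of $C$ is $D_{ii}e_i$. Equation (1) at $(i,i)$ gives $(H_{ii}-P_{ii})D_{ii}=0$. All remaining terms in Theorem 1 are nonnegative. ∎

### C.4 Lower Bound on the Variance Saved

**Proof of Theorem 3.** Let $R=\{j<i:(i,j)\in\mathcal S\}$. The vector $f=C^{-1}e_i$ is supported on indices $\ge i$. Hence $f_j=0$ on $R$, and $x=\langle f,u\rangle/\|f\|$ and $y=(u_j)_{j\in R}$ are independent standard Gaussians.

*Reduction to $n+1$ variables.* Average $W$ over the directions orthogonal to $f$ and to the $e_j$ with $j\in R$, and subtract the tangent plane at the origin. This gives a convex $C^2$ function $G(x,y)\ge0$ with bounded Hessian and $G(0)=0$. By Theorem 2(i) and (2),
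$$\mathbb E\,\partial_{xx}G=H_{ii}/P_{ii}=1,\qquad \mathbb E\,\partial_{y_jy_j}G=1 .$$
Thus $p(y)=\mathbb E_x\,\partial_{xx}G(x,y)$ is a probability density with respect to the law of $y$. By (4),
$$\sum_{j\in R}\Delta_{C_{ij}}=\big(2\,\mathbb E[p(y)\|y\|^2]-n\big)P_{ii}.\tag{7}$$

*A convex majorant of $p$.* Convexity and $G(0)=0$ give $G\le\langle(x,y),\nabla G\rangle$. Integrating by parts yields $\mathbb EG\le n+1$. Define the convex function $h(y)=\mathbb E_x[x^2G(x,y)]$. Two integrations by parts in $x$ give $p(y)=\mathbb E_x[(x^2-1)G(x,y)]$. Hence
$$p\le h,\qquad \mathbb Eh=1+\mathbb EG\le n+2 .$$

*The density $p$ cannot favor small radii.* For $\xi$ uniform on the unit sphere, $\varrho\mapsto\mathbb E\,h(\varrho\xi)$ is even and convex, hence nondecreasing on $[0,\infty)$. For $t>0$, the function $\chi(y)=\exp(t(n-\|y\|^2))$ decreases in $\|y\|$. Chebyshev's association inequality in the variable $\|y\|$ gives
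$$\mathbb E[p\chi]\le\mathbb E[h\chi]\le\mathbb Eh\;\mathbb E\chi\le(n+2)\,e^{tn}(1+2t)^{-n/2}\le(n+2)\,e^{nt^2}.$$
The last step uses $\log(1+2t)\ge2t-2t^2$. Jensen's inequality under the density $p$ now gives
$$t\big(n-\mathbb E[p\|y\|^2]\big)\le\log(n+2)+nt^2 .$$
Taking $t=\sqrt{\log(n+2)/n}$ yields $\mathbb E[p\|y\|^2]\ge n-2\sqrt{n\log(n+2)}$. Substitute this into (7). ∎

### C.5 Exponential Loss

**Proof of Theorem 4.** The construction uses an orthogonal matrix whose entrywise positive part has large norm.

Let $\epsilon=\frac{\kappa-1}{2(\kappa+1)}<\frac12$. Choose an integer $\ell$ with $2^\ell\epsilon\ge4$, and set $n=4^\ell$. Let $\mathbf 1$ denote the all-ones vector and
$$Q=\big(\tfrac12\mathbf 1\mathbf 1^\top-I_4\big)^{\otimes\ell}.$$
This $n\times n$ matrix is symmetric and orthogonal, has entries $\pm2^{-\ell}$, and satisfies $Q\mathbf 1=\mathbf 1$. Its entrywise positive part is $Q_+=\frac12(Q+2^{-\ell}\mathbf 1\mathbf 1^\top)$. Hence
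$$Q_+\mathbf 1=\tfrac12(1+2^\ell)\mathbf 1,\qquad QQ_+=\tfrac12\big(I+2^{-\ell}\mathbf 1\mathbf 1^\top\big).\tag{8}$$

*Posterior and pattern.* Split the coordinates into $N$ blocks of size $n$. Let $H$ be block tridiagonal, with diagonal blocks $I$ and adjacent blocks $-\epsilon Q$. Its spectrum lies in $[1-2\epsilon,1+2\epsilon]$, so its condition number is at most $\kappa$. Take $\pi=\mathcal N(0,H^{-1})$.

Let $B$ have blocks $Q_+$ on its first block subdiagonal and zeros elsewhere. Let $\mathcal S$ be the support of $I+B$. Its bandwidth is less than $2n$.

*The optimum.* The nonzero blocks of $H(I+\epsilon B)$ are as follows.

| Position | Block |
|---|---|
| $(t,t+1)$ | $-\epsilon Q$ |
| $(t,t)$ | $I-\epsilon^2QQ_+$ for $t<N$, and $I$ for $t=N$ |
| $(t+1,t)$ | $\epsilon(Q_+-Q)$ |
| $(t+2,t)$ | $-\epsilon^2QQ_+$ |

The block $Q_+-Q$ vanishes on the support of $Q_+$. By (8), every diagonal entry of $I-\epsilon^2QQ_+$ equals
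$$\sigma^2=1-\tfrac12\epsilon^2(1+2^{-\ell})\in[\tfrac34,1].$$
Set $D=\operatorname{diag}(\sigma^{-1}I,\dots,\sigma^{-1}I,I)$ and $C=(I+\epsilon B)D$. Then condition (a) of Lemma 2 holds.

The rows of $Q$, $Q_+-Q$, and $QQ_+$ have norm at most $1$. Each row of $HC$ therefore has squared norm at most
$$\tfrac43\big(2\epsilon^2+(1+\epsilon^2)^2+\epsilon^4\big)\le\tfrac{17}{6}<3 .$$
So condition (b) holds too, which gives the CFE bound.

*The STL variance.* We have $C^{-1}=D^{-1}\sum_{t=0}^{N-1}(-\epsilon B)^t$. Its block $(N,1)$ is $(-\epsilon Q_+)^{N-1}$. By (8), this block has an eigenvalue of modulus at least $2^{N-1}$. Since $N\ge3$, block $(1,N)$ of $HC$ is zero. The total location variance of STL is thus
$$\|HC-C^{-\top}\|_{\rm F}^2\ge\|(\epsilon Q_+)^{N-1}\|_{\rm F}^2\ge4^{N-1}.\qquad∎$$

### C.6 Error Floor of Projected SGD

**Proof of Proposition 2.** The objective $F$ is $C^\infty$ by Gaussian smoothing. It is $\mu$-strongly convex, since $-\sum_i\log C_{ii}$ is convex and $\mathbb E\|a+Bu\|^2=\|a\|^2+\|B\|_{\rm F}^2$ for every direction $(a,B)$.

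On $K$, both $\|g(\lambda)\|$ and the Lipschitz constant of $\lambda\mapsto g(\lambda)$ are $O(1+\|u\|^2)$. Hence all moments of $g$ are bounded on $K$, and its covariance $\Sigma(\lambda)$ is Lipschitz.

Write $x_t=\lambda_t-\lambda^*$, $g_t=g(\lambda_t)$, and $\tilde x_t=x_t-\gamma g_t$. The projection gives $\|x_{t+1}\|\le\|\tilde x_t\|$.

*Moments.* Let $a_t=\mathbb E\|x_t\|^2$ and $b_t=\mathbb E\|x_t\|^4$. Expanding and using $\langle\nabla F(\lambda_t),x_t\rangle\ge\mu\|x_t\|^2$ gives
$$a_{t+1}\le(1-2\gamma\mu)a_t+O(\gamma^2),\qquad b_{t+1}\le(1-4\gamma\mu)b_t+O(\gamma^2a_t+\gamma^3).$$
After $O(\gamma^{-1}\log\gamma^{-1})$ steps, we therefore have $a_t=O(\gamma)$, $b_t=O(\gamma^2)$, and $\mathbb E\|x_t\|^3=O(\gamma^{3/2})$. Consider only such $t$ from now on.

*The projection is negligible.* Let $K$ contain the ball of radius $\varrho>0$ around $\lambda^*$. The projection acts only when $\|\tilde x_t\|>\varrho$, and it moves the point by at most $\gamma\|g_t\|$. Hence
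$$\mathbb E\big\|x_{t+1}x_{t+1}^\top-\tilde x_t\tilde x_t^\top\big\|_{\rm F}\le2\gamma\varrho^{-2}\,\mathbb E\big[\|g_t\|\,\|\tilde x_t\|^3\big]=O(\gamma^{5/2}).$$

*Second moments.* Let $\Gamma=\nabla^2F(\lambda^*)\succeq\mu I$ and $S_t=\mathbb E\,x_tx_t^\top$. We have $\nabla F(\lambda_t)=\Gamma x_t+O(\|x_t\|^2)$ and $\Sigma(\lambda_t)=\Sigma(\lambda^*)+O(\|x_t\|)$. Thus
$$S_{t+1}=(I-\gamma\Gamma)S_t(I-\gamma\Gamma)+\gamma^2\Sigma(\lambda^*)+O(\gamma^{5/2}).$$
For small $\gamma$, the recursion without its error term is a contraction with factor at most $(1-\gamma\mu)^2$. Its fixed point $S$ is $O(\gamma)$. After another $O(\gamma^{-1}\log\gamma^{-1})$ steps, $S_t=S+O(\gamma^{3/2})$.

Taking traces in the fixed-point equation gives $2\operatorname{tr}(\Gamma S)=\gamma\operatorname{tr}\Sigma(\lambda^*)+O(\gamma^2)$. By Taylor's theorem,
$$\mathbb EF(\lambda_t)-F(\lambda^*)=\tfrac12\operatorname{tr}(\Gamma S_t)+O(\gamma^{3/2})=\tfrac\gamma4\operatorname{tr}\Sigma(\lambda^*)+O(\gamma^{3/2}).\qquad∎$$

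### C.7 Other Base Distributions

**Proof of Theorem 5.** Fix $i$ and let $h(x)=\mathbb E[W(u)\mid u_i=x]$. This function is convex and $C^2$ with bounded second derivative, and $\mathbb E[\partial_iV(z)\mid u_i=x]=h'(x)/C_{ii}$. Stationarity in $m_i$ and $C_{ii}$ means
$$\mathbb E\,h'=0,\qquad \mathbb E\,xh'=1 .$$
By Fubini's theorem, $\mathbb E\,xh'=\mathbb E\,\tau h''$.

The two coordinates of $g^{\rm CFE}-g^{\rm STL}$ are $\psi(u_i)/C_{ii}$ and $(u_i\psi(u_i)-1)/C_{ii}$. Apply the integration by parts formula $\mathbb E[\zeta\psi]=\mathbb E\,\zeta'$ to $\zeta=h'$ and $\zeta=x^2h'$. All terms are integrable by the moment assumptions and the Cauchy–Schwarz inequality. We obtain
$$C_{ii}^2\,\Delta_{m_i}=2\,\mathbb E\,h''-\mathcal I_{\rm loc},\qquad C_{ii}^2\,\Delta_{C_{ii}}=2\,\mathbb E\,x^2h''+2-\mathcal I_{\rm sc}.\tag{9}$$

*Sufficiency.* Since $h''\ge0$ and $\mathbb E\,\tau h''=1$, we have $\mathbb E\,h''\ge1/\sup\tau$. Under the two conditions, both expressions in (9) are nonnegative.

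*Necessity.* Fix $x_0\in\mathbb R$. Let $h''$ be a nonnegative continuous bump supported near $x_0$, normalized by $\mathbb E\,\tau h''=1$. Choose the constant in $h'$ so that $\mathbb E\,h'=0$. Then $h'$ is a negative constant far to the left and a positive constant far to the right. Hence $V(z)=\sum_ih(z_i)$ defines an admissible posterior, and $(0,I)$ is stationary.

The kernel $\tau$ is positive and continuous. As the support of the bump shrinks to $x_0$, the two gaps in (9) therefore tend to
$$\frac{2}{\tau(x_0)}-\mathcal I_{\rm loc}\qquad\text{and}\qquad\frac{2x_0^2}{\tau(x_0)}+2-\mathcal I_{\rm sc}.$$
Safety makes both limits nonnegative. The first, over all $x_0$, gives $\mathcal I_{\rm loc}\sup\tau\le2$. The second, at $x_0=0$, gives $\mathcal I_{\rm sc}\le2$. ∎
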